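# Combinatorial rigidity of ReLU networks and the equations of deep pattern varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network can have exponentially many affine pieces, and they satisfy many polynomial relations. We show that, under topological conditions on pairs of neurons, these relations are forced by continuity, apart from those that record which connections are absent. If a feedforward network of any depth is transversal and nondegenerate, then every continuous piecewise affine map with the same combinatorial type has the affine pieces of an equilibrium ReLU network with the same number of neurons. For almost every parameter of every architecture with biases, we bound the number of deformations in terms of the components of the bent hyperplanes and their pairwise intersections. When these sets are connected, every small deformation comes from a network on the same neurons, and we prove a converse for simply connected bent hyperplanes. Finally, we determine the ideal of the canonical pattern variety of a generic nondegenerate deep network up to an explicit saturation.

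## Introduction

Alexandr and Montúfar [3] asked for the structure of the dependencies among the affine pieces of a ReLU network, and introduced pattern varieties to record them. Finkel, Fu, and Wu [10] took the patterns from the canonical polyhedral complex and found the defining ideal for nondegenerate shallow networks. Their argument uses the fact that the jump of the Jacobian is constant along the hyperplane of a neuron. In a deep network the hyperplanes bend, and the jump changes from facet to facet.

Some relations among the pieces hold for every continuous piecewise affine map, since adjacent pieces must agree on a hyperplane. One would expect the sharing of weights to impose many more. We examine this expectation through three questions.

1. If a continuous piecewise affine map has the combinatorial type of a network, must its pieces come from a network of the same size?
2. How many degrees of freedom does a map of this type have?
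3. Which equations define the canonical pattern variety of a deep network?

Write $\hat x=(x,1)$ for $x\in\mathbb R^n$, and let $\varsigma$ be the coordinatewise ReLU. A *network* with $N$ neurons is a tuple of real matrices $\theta=(W,B,C,E)$, read as the system

$$h=B\hat x+W\varsigma(h),\qquad f_\theta(x)=E\hat x+C\varsigma(h),\tag{1}$$

with $h\in\mathbb R^N$ and $f_\theta(x)\in\mathbb R^m$. These are the implicit, or equilibrium, networks of [9]. The last column $\beta$ of $B$ holds the hidden biases. The network is *feedforward* if $W$ is strictly lower triangular, which allows every depth and all skip connections. For a pattern $A\in\{0,1\}^N$, put $D_A=\operatorname{diag}(A)$. The corresponding affine piece is

$$M_A(\theta)=E+CD_A(I-WD_A)^{-1}B.\tag{2}$$

Let $\theta$ be feedforward, with canonical polyhedral complex $\mathcal C(\theta)$ [12] and canonical pattern set $\mathcal A_\theta$. We call $H_i=\{h_i=0\}$ a *wall* and $H_i\cap H_j$, for $i\ne j$, a *crossing*. Transversality, recalled in Section 1.2, holds for almost all biases. We call $\theta$ *nondegenerate* if $N\ge2$ and any two preactivations $h_i,h_j$ are the first two coordinates of some homeomorphism of $\mathbb R^n$. For shallow networks this is the pairwise linear independence used in [10].

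A *map of type $\theta$* consists of a polyhedral subdivision $\mathcal C'$ of $\mathbb R^n$, a combinatorial equivalence between $\mathcal C'$ and $\mathcal C(\theta)$, and a continuous map $F:\mathbb R^n\to\mathbb R^m$ that is affine on each cell of $\mathcal C'$. Its piece on the region labeled $A$ is denoted by $Y_A$. The identity $\varsigma(t)=t+\varsigma(-t)$ allows us to reverse any neuron without changing $\mathcal C(\theta)$, so the normalization $0\in\mathcal A_\theta$ below is no restriction.

**Theorem A (Combinatorial type forces network structure).** *Let $\theta$ be a transversal nondegenerate feedforward network with $N$ neurons and $0\in\mathcal A_\theta$. For every map of type $\theta$, there is a network $\theta'$ with $N$ neurons such that $M_A(\theta')$ is defined and*
$$Y_A=M_A(\theta')\qquad\text{for all }A\in\mathcal A_\theta.$$
*Each facet of $\mathcal C'$ lies in the zero set of the corresponding preactivation of $\theta'$, computed with the pattern of an adjacent region.*

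The map $F$ need not be close to $f_\theta$, and nothing is assumed about how its walls bend. The weights are produced from continuity and the face poset alone. As in the definition of a pattern variety, the patterns are held fixed. Far from $f_\theta$, the network $\theta'$ need not realize them (Example 2.5). Near $f_\theta$ it does, on any prescribed compact set, as a consequence of the next theorem.

The *continuity variety* $\mathcal N_\theta$ parametrizes choices of an affine map for each region and a hyperplane for each facet, subject to two conditions. Adjacent pieces agree on their hyperplane, and the four hyperplanes around a cell of codimension two lie in a pencil. Every network $\theta'$ near $\theta$ gives a point $\nu(\theta')\in\mathcal N_\theta$. We call $\theta$ *rigid* if $\nu$ sends each neighborhood of $\theta$ onto a neighborhood of $\nu(\theta)$. In that case, on any given compact set, every sufficiently close map of type $\theta$ is computed by a network with the same neurons (Proposition 3.1).

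**Theorem B (Deformations and rigidity).** *Fix arbitrary weights of a feedforward network. For almost every choice of biases, $\theta$ is transversal and the following hold. Here $\kappa_1$ and $\kappa_2$ are the total numbers of components of the walls and of the crossings.*

*(i) The Zariski tangent space of $\mathcal N_\theta$ at $\nu(\theta)$ has dimension at most*
$$m(n+1)+(m+n)\kappa_1+2\kappa_2.$$

*(ii) If every wall and every crossing is empty or connected, then $\theta$ is rigid, and $\mathcal N_\theta$ is smooth of exactly this dimension at $\nu(\theta)$.*

*(iii) Suppose that every nonempty wall is connected and has $H^1(H_i;\mathbb R)=0$. Then $\theta$ is rigid if and only if every crossing is empty or connected.*

*If $H^1(H_i;\mathbb R)=0$ for all $i$, transversality is the only genericity needed.*

For nondegenerate networks the dimension is $m(n+1)+(m+n)N+N(N-1)$, however many regions there are. Feedforward connections supply only half of the last term, so equilibrium networks are unavoidable in these statements.

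For the third question, fix a layered architecture with at least two hidden layers, with or without biases. Consecutive layers are fully connected, and any prescribed set of skip connections is allowed. Let $\ell(i)$ be the layer of neuron $i$. The pattern ideal $J^{\mathcal A_\theta}\subset\mathbb C[\mathbf Y]$ consists of the polynomials vanishing on $(M_A(\theta'))_{A\in\mathcal A_\theta}$ for all $\theta'$ in this architecture. Without biases, we replace $\hat x$ by $x$ and remove the origin from the input space. Without biases and skip connections, $J^{\mathcal A_\theta}$ is the ideal studied in [10].

**Theorem C (Generators for deep networks).** *Let $\theta$ be a transversal parameter of this architecture whose adjacent pieces are distinct. Suppose that each wall is nonempty, connected, and simply connected, and that each crossing of neurons in different layers is nonempty and connected. Let $I$ be generated by:*

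- *(R1) the $2\times2$ minors of $\Delta_i(A)=Y_{A+e_i}-Y_A$, for each pair of adjacent regions;*
- *(R2) the $2\times2$ minors of the stacked matrix $\binom{\Delta_i(A)}{\Delta_i(A+e_j)}$, for each cell of codimension two surrounded by $A$, $A+e_i$, $A+e_j$, $A+e_i+e_j$, where $\ell(i)\le\ell(j)$;*
- *(R3) one polynomial for each absent skip connection, constructed in Section 4.*

*Then $J^{\mathcal A_\theta}=I:\delta^\infty$, where $\delta$ is an explicit product of minors of size at most three that does not vanish at the pieces of $f_\theta$.*

The topological hypotheses hold for nondegenerate networks with biases, and for nondegenerate unbiased networks with $n\ge4$. If all skip connections are allowed, the local quadrics (R1) and (R2) suffice. We do not claim that the saturation can be omitted.

**Proposition D (Networks satisfying the hypotheses).** *Biases are present unless stated otherwise.*

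*(a) Almost every leaky ReLU network with $N\ge2$ and hidden widths $n\ge n_1>n_2>\dots>n_L$ is transversal and nondegenerate.*

*(b) A residual network $x_\ell=x_{\ell-1}+V_\ell\,\varsigma(U_\ell x_{\ell-1}+\beta_\ell)$ with $N\ge2$ is nondegenerate if the rows of all the $U_\ell$ are unit vectors with pairwise inner products in $[-\frac12,\frac12]$, and $\sum_\ell\|V_\ell\|\|U_\ell\|\le0.4$.*

*(c) Fix $n\ge6$ and any depth. For all large widths, the ordinary ReLU architecture, with or without biases, contains a nonempty open set in which almost every parameter is transversal, nondegenerate, and has distinct adjacent pieces.*

*(d) In an ordinary ReLU network, suppose that the first weight matrix is surjective, and that the columns of each later hidden weight matrix positively span its target after any two are deleted. Then all walls and crossings are contractible. In particular, a Gaussian network of architecture $(784,300,100,10)$ is rigid with probability greater than $0.99$.*

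The closest results on equations are the shallow theorem of [10] and the two-block shallow theorem of [2]. Chua and Deng [6] and Fu [11] characterize shallow realizability by constancy of the jumps along straight hyperplanes. Reading weights from the bending of walls is the idea behind reverse engineering and identifiability [13, 16]. Those results start from a function already known to be a network, whereas Theorem A proves that a network exists.

Several ideas come from other subjects. Fans with the combinatorial type of the coordinate orthants were characterized by Samelson, Thrall, and Wesler [17]; see also [1]. Curtis, O'Brien, Padrol, and Poullot [7] bound the dimension of the deformation cone of a 2-cubical combinatorial zonotope, with its normal fan fixed, by the number of zones. Our bending relations are a form of the discrete Darboux system of quadrilateral lattices [8], whose connection with matrix minors is developed in [5]. The sweep in Section 2 is modeled on the noncharacteristic deformation lemma [14] and was suggested by the treatment of crossings in [18].

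Section 1 fixes notation. Sections 2, 3, and 4 prove Theorems A, B, and C. Section 5 proves Proposition D and states two problems.

## 1. Preliminaries

### 1.1. Networks and their affine pieces

Put $d=n+1$, or $d=n$ in the unbiased case. We identify the space $\mathrm{Aff}$ of affine functions with row vectors of length $n+1$. Let
$$R_A=(I-WD_A)^{-1},\qquad R'_A=(I-D_AW)^{-1},\qquad b_j(A)=e_j^\top R_AB.$$
Thus $b_j(A)$ is the preactivation of neuron $j$ under the pattern $A$. For $A_i=0$ and $A'=A+e_i$, put $c_i(A)=CR'_{A'}e_i$ and $\gamma_{ji}(A)=(R_{A'}W)_{ji}$. The resolvent identities
$$D_{A'}R_{A'}-D_AR_A=R'_{A'}e_ie_i^\top R_A,\qquad R_{A'}-R_A=R_{A'}We_ie_i^\top R_A$$
give

$$M_{A'}-M_A=c_i(A)\,b_i(A),\qquad b_j(A')=b_j(A)+\gamma_{ji}(A)\,b_i(A).\tag{3}$$

For an invertible diagonal matrix $\Sigma$, the *rescaling* $(\Sigma W\Sigma^{-1},\Sigma B,C\Sigma^{-1},E)$ fixes each $M_A$ and multiplies $b_j$ by $\Sigma_{jj}$.

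Order the positions $(j,i)$ of an $N\times N$ matrix by increasing $j$, and within a row by decreasing $i$. The derivative of $R_AW$ in an arbitrary direction $\dot W$ is $R_A\dot WR'_A$. At a feedforward network both outer factors are lower unitriangular, so

$$\dot\gamma_{ji}(A)=\dot W_{ji}+(\text{a linear combination of earlier entries of }\dot W).\tag{4}$$

Near a feedforward network, the first equation of (1) is a contraction in a fixed weighted maximum norm. It therefore has a unique solution, continuous in the input and the parameters.

### 1.2. Transversality and the pattern complex

Let $\theta$ be feedforward and put $S(x)=\{i:h_i(x)=0\}$. Let $Q(x)$ be the face of $[0,1]^N$ on which $t_i=1$ if $h_i(x)>0$, $t_i=0$ if $h_i(x)<0$, and $t_i$ is free if $i\in S(x)$. We call $\theta$ *transversal* if, for every $x$ and every vertex $A$ of $Q(x)$, the forms $b_i(A)$ with $i\in S(x)$ are linearly independent. Genericity of this condition and the cubical duality below are essentially due to Masden [15]. We include the short arguments.

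**Lemma 1.1.** *For fixed weights, almost every choice of biases is transversal. Without biases, almost every parameter is transversal at all points where each neuron has some nonzero input.*

*Proof.* Fix $A$, a set $S$, and $j=\max S$. The common zero set $Z$ of the forms $b_i(A)$, $i\in S\setminus\{j\}$, does not depend on the incoming parameters of $j$. If $Z\neq\varnothing$, then $b_j(A)$ vanishes identically on $Z$ for at most one value of $\beta_j$. Without biases, use instead the weight of an input to $j$ that, under the pattern $A$, is not identically zero on $Z$. There are finitely many pairs $(A,S)$, so Fubini's theorem gives the claim. ∎

Suppose that $\theta$ is transversal, and let $A$ be the bottom vertex of $Q(x)$. Near $x$, each $h_j$ with $j\in S(x)$ equals $b_j(A)$ plus a linear combination of the $\varsigma(h_i)$ with $i\in S(x)$ and $i<j$. This system is triangular, so these preactivations take all small values independently. Hence every face of $Q(x)$ equals $Q(y)$ for points $y$ arbitrarily near $x$.

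The cubes $Q(x)$ thus form a cubical complex $X$, the *pattern complex*, with vertex set $\mathcal A_\theta$. Its $k$-cubes correspond to the cells of codimension $k$. A point $x$ lies in the closed cell corresponding to $Q$ exactly when $Q\subseteq Q(x)$. Put
$$X_i=X\cap\{t_i=\tfrac12\},\qquad X_{ij}=X_i\cap X_j,\qquad X(V)=\bigcup_{x\in V}Q(x).$$

**Lemma 1.2.** *There are homotopy equivalences $X_i\simeq H_i$ and $X_{ij}\simeq H_i\cap H_j$. If $V$ is open and semialgebraic and meets each closed cell in a convex set, then $X(V)\simeq V$.*

*Proof.* Cover $V$ by its intersections with the closed regions. A family of these convex sets has a common point exactly when its patterns lie in one cube of $X(V)$. The open stars of the vertices of $X(V)$ have the same nerve, and their nonempty intersections are contractible. Apply the nerve theorem [4]. The same argument applies to the maximal cells of a wall or a crossing. ∎

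For a transversal unbiased deep network, we apply this with the origin removed. If the cones contain a common line, then all preactivations vanish on it, so $X=[0,1]^N$ and all $X_i$ and $X_{ij}$ are contractible. Otherwise the cones are pointed, they remain convex without the origin, and the proof is unchanged.

## 2. Maps with the combinatorial type of a network

Throughout this section, $\theta$ is as in Theorem A and $\mathcal C'$ is combinatorially equivalent to $\mathcal C(\theta)$. For each edge $e$ of $X$, choose an equation $b_e\in\mathrm{Aff}$ of the corresponding facet **of $\mathcal C'$**. For a subcomplex $Z\subseteq X$, let $\mathcal F(Z)$ be the space of assignments $A\mapsto g_A\in\mathrm{Aff}$ on its vertices whose difference along each edge $e$ of $Z$ lies in $\mathbb Rb_e$. Each coordinate of $F$ belongs to $\mathcal F(X)$. We identify $\mathrm{Aff}$ with the constant assignments.

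### 2.1. Ramps

A *ramp* of type $(k,a)$ on $Z$, where $a\in\{0,1\}$, is an element $u_k^a\in\mathcal F(Z)$ that vanishes at all vertices with $A_k\ne a$ and has nonzero difference along every edge of direction $k$. Ramps will play the roles of $\varsigma(h_k)$ and $\varsigma(-h_k)$.

**Lemma 2.1.** *Let $Z$ be a cube of $X$ with set of directions $S$. Ramps of all types $(k,a)$ with $k\in S$ exist on $Z$. For any choice of them and any vertex $A$ of $Z$,*

$$\mathcal F(Z)=\mathrm{Aff}\oplus\bigoplus_{k\in S}\mathbb R\,u_k^{1-A_k}.\tag{5}$$

*The elements that vanish at all vertices with $k$-th coordinate different from $a$ are the multiples of $u_k^a$.*

*Proof.* Consider the cell of $\mathcal C'$ corresponding to $Z$. Modulo its affine hull, the cells containing it determine a complete fan with the face poset of the coordinate orthants. This fan is simplicial. Its rays are indexed by the pairs $(k,a)$, and the cone of $A$ is spanned by the rays $(k,A_k)$. A function that is linear on each cone, positive on the ray $(k,a)$, and zero on all other rays is a ramp.

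At $A$, the ramp $u_k^{1-A_k}$ vanishes and has nonzero difference only along the edge of direction $k$. So every $g\in\mathcal F(Z)$ agrees at $A$ and its neighbors with a unique combination from the right side of (5). The difference vanishes everywhere, by induction on the distance from $A$. Indeed, a vertex at distance at least two has two closer neighbors. The value of the difference there is a multiple of each of two independent facet equations, and so is zero.

The last assertion follows from (5), applied at a vertex with $A_k\ne a$. ∎

**Lemma 2.2.** *Let $Z\subseteq X$ be a connected, simply connected subcomplex, and let $S$ be the set of directions of its edges. Suppose that, for all $k\in S$ and $a\in\{0,1\}$, the half $Z\cap\{t_k=a\}$ is connected and a ramp $u_k^a$ on $Z$ is given. Then (5) holds at every vertex of $Z$.*

*Proof.* Let $g\in\mathcal F(Z)$. An *expansion* of $g$ on a cube $Q$ is a choice of $p\in\mathrm{Aff}$ and scalars $\alpha_k^a$ such that
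$$g|_Q=p+\sum\alpha_k^a\,u_k^a|_Q,$$
where the sum runs over the halves that meet $Q$. An expansion restricts to a face by dropping the terms whose halves miss that face.

By Lemma 2.1, each expansion at a vertex of $Q$ extends uniquely to $Q$. The expansions therefore form a covering space of $Z$, which is trivial. Thus each expansion at a vertex $A$ belongs to a unique compatible family of expansions on all cubes. In such a family, $p$ is constant because $Z$ is connected, and $\alpha_k^a$ is constant because its half is connected.

Starting from $p=g_A$ and $\alpha_k^{A_k}=0$, we obtain a representation of $g$ as in (5). Any such representation gives a compatible family with this same expansion at $A$, so it is unique. ∎

### 2.2. Sweeping the pattern complex

We now construct ramps on all of $X$. The original network $\theta$ is used only to decide the order in which the cubes are visited. Fix $j$, and write $X_{<r}=X(\{h_j<r\})$ and $X_{\le r}=X(\{h_j\le r\})$.

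**Lemma 2.3.** *If $h_j(x)=r>0$, then restriction $\mathcal F(Q(x))\to\mathcal F(Q(x)\cap X_{<r})$ is bijective.*

*Proof.* Take an open ball about $x$ on which $Q(y)\subseteq Q(x)$ and $h(y)-h(x)$ is positively homogeneous in $y-x$. Let $V$ be its intersection with $\{h_j<r\}$. A closed cell containing $x$ meets $\{h_j<r\}$ if and only if it meets $V$, by convexity. Hence $Q(x)\cap X_{<r}=X(V)$. For $k\in S(x)$, the halves of $X(V)$ are $X(V\cap\{\pm h_k>0\})$.

Each of the sets $V$ and $V\cap\{\pm h_k>0\}$ is preserved by shrinking toward $x$. Choose a homeomorphism whose first coordinates are $h_j,h_k$, using any $k\ne j$ for $V$ itself. In these coordinates, choose an open box about $x$ that lies inside the ball. Shrinking homotopes the set into its intersection with the box, and this intersection is a nonempty smaller box. So all these sets are contractible.

By Lemma 1.2, the complex $X(V)$ and its halves are contractible. In particular every direction in $S(x)$ occurs in $X(V)$. Apply Lemma 2.2 to the ramps restricted from $Q(x)$. At any vertex of $X(V)$, restriction carries the decomposition (5) for $Q(x)$ isomorphically onto the decomposition (5) for $X(V)$. ∎

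**Proposition 2.4.** *Ramps of every type exist on $X$, and they are unique up to scale.*

*Proof.* We treat the type $(j,1)$. For $(j,0)$, use $-h_j$ in place of $h_j$.

On each cube having direction $j$, the elements vanishing where $A_j=0$ form a line, by Lemma 2.1. These lines restrict isomorphically to the faces having direction $j$, so they form a local system on $X_j$. Since $X_j\simeq H_j\cong\mathbb R^{n-1}$, it has a nonzero section, unique up to scale. Extend this section by zero to the vertices with $A_j=0$. Every edge of $X_{\le0}$ lies in $\{t_j=0\}$ or in a cube having direction $j$, so we obtain a ramp $u$ on $X_{\le0}$.

For $r>0$, the complex $X_{\le r}$ changes only at the finitely many positive minima of $h_j$ on closed cells. It therefore suffices to extend $u$ uniquely from $X_{<r}$ to $X_{\le r}$. For each $x$ with $h_j(x)=r$, Lemma 2.3 gives a unique extension $u^x$ to $Q(x)$. If $y$ is near $x$ on the same level, then $Q(y)\subseteq Q(x)$, and uniqueness gives $u^y=u^x|_{Q(y)}$.

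For a new vertex $A$, the points of its closed region on level $r$ form a convex set. The value $u^x_A$ is locally constant on this set, and hence constant. So the local extensions agree. Every new edge lies in some $Q(x)$, so they define an element of $\mathcal F(X_{\le r})$.

All edges of direction $j$ and all vertices with $A_j=0$ already lie in $X_{\le0}$. The final extension is therefore a ramp. ∎

### 2.3. Recovering the weights

*Proof of Theorem A.* By nondegeneracy and Lemma 1.2, $X$ and its halves are contractible. Proposition 2.4 and Lemma 2.2 give (5) for $Z=X$ at every vertex.

Put $z_k=u_k^1$ and $g_k=u_k^1-u_k^0$. Applying (5) at the vertex $0$, we find matrices $\theta'=(W',B',C',E')$ with
$$g=B'\hat x+W'z,\qquad F=E'\hat x+C'z.$$
At a vertex $A$ we have $z_A=D_Ag_A$. Hence
$$(I-W'D_A)g_A=B',\qquad Y_A=E'+C'D_Ag_A.$$

To see that $I-W'D_A$ is invertible, suppose that $\xi(I-W'D_A)=0$ for a row vector $\xi$. Then, in $\mathcal F(X)$,
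$$\xi B'\hat x=\xi(g-W'z)=\xi W'(D_Ag-z).$$
The $k$-th entry of $D_Ag-z$ is $-u_k^{1-A_k}$. Since the sum (5) at $A$ is direct, $\xi W'=0$. Therefore $\xi=\xi W'D_A=0$.

It follows that $Y_A=M_A(\theta')$ and that the preactivations of $\theta'$ under $A$ are $g_A$. If $A$ is an endpoint of an edge $e$ of direction $k$, then $(g_k)_A=\pm(u_k^{A_k})_A$ is a nonzero multiple of $b_e$. ∎

**Example 2.5 (The patterns must be held fixed).** In $\mathbb R^2$, consider the lines $x_1=0$, $x_1=x_2$, and $x_1+x_2=1$, and the function
$$g=2+x_2+2|x_1|-|x_1-x_2|-|x_1+x_2-1|.$$
It is positive at the three vertices of the arrangement. It becomes negative along the three descending rays and the upward vertical ray, and stays positive along the other two rays. Its zero set therefore has two components.

The three lines and the lower component define a subdivision $\mathcal C'$. It has the type of the shallow network whose fourth line is $x_2=-1$. The function equal to $g$ above this component and to zero below it is a ramp that changes sign. Ramps are unique up to scale, so $\mathcal C'$ is not the subdivision into activation regions of a four-neuron network with these patterns.

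## 3. Deformations and rigidity

In this section $\theta$ is any transversal feedforward network.

### 3.1. The continuity variety and bending relations

For an edge $e$ from $A$ to $A+e_i$, write $\Delta_e=Y_{A+e_i}-Y_A$. The variety
$$\mathcal N_\theta\subseteq(\mathbb R^{m\times d})^{\mathcal A_\theta}\times\prod_e\mathbb P^{d-1}$$
has coordinates $Y_A$ and $[b_e]$. Its equations are the $2\times2$ minors of $\binom{b_e}{\Delta_e}$ for each edge, and the $3\times3$ minors of the four vectors $b_e$ around each square. Tangent spaces refer to these equations. By (3), the data $M_A(\theta')$ and $b_e=b_i(A)$ of a nearby network $\theta'$ define a point $\nu(\theta')\in\mathcal N_\theta$. Every map of type $\theta$ also defines a point.

**Proposition 3.1.** *Let $\theta$ be rigid and $K\subset\mathbb R^n$ compact. If the pieces and facet inequalities of a map $F$ of type $\theta$ are sufficiently close to those of $f_\theta$, then $F=f_{\theta'}$ on $K$ for a network $\theta'$ near $\theta$.*

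*Proof.* Rigidity gives $\theta'$ near $\theta$ with the same pieces and hyperplanes as $F$. By continuity and compactness, the pattern $A$ of $\theta'$ at any $x\in K$ belongs to $\mathcal A_\theta$. The facet inequalities of the region $A$ of $\mathcal C'$ have the form $(2A_i-1)b_i(A)\hat x\ge0$, with $b_i(A)$ computed from $\theta'$. The point $x$ satisfies them, so $F(x)=M_A(\theta')\hat x=f_{\theta'}(x)$. ∎

We need the following relations over an arbitrary commutative ring. Data on an edge or square are indexed by its bottom vertex $A$, which we suppress. The operator $T_k$ replaces $A$ by $A+e_k$.

A *frame* consists of matrices $Y_A$, rows $b_e$, and columns $c_e$ with $\Delta_e=c_eb_e$, subject to two conditions. At the bottom vertex of each cube of dimension at most three, the rows $b_e$ of the edges of that cube are linearly independent. On each square there are scalars with

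$$T_ib_j=\lambda_{ji}b_j+\gamma_{ji}b_i.\tag{6}$$

By (3), a network near $\theta$ has a *natural frame*, in which every $\lambda_{ji}=1$.

**Lemma 3.2 (Bending relations).** *In any frame, the following hold on squares and 3-cubes:*

$$\lambda_{ij}\,T_jc_i=c_i+\gamma_{ji}\,T_ic_j,\tag{7}$$

$$\lambda_{jk}\,T_k\lambda_{ji}=\lambda_{ji}\,T_i\lambda_{jk},\tag{8}$$

$$\lambda_{ik}\,T_k\gamma_{ji}=\gamma_{ji}\,T_i\lambda_{jk}+\gamma_{ki}\,T_i\gamma_{jk}.\tag{9}$$

*Proof.* For (7), compare the coefficients of $b_i$ in $c_ib_i+T_i(c_jb_j)=c_jb_j+T_j(c_ib_i)$. On a 3-cube, expanding $T_iT_kb_j$ in two ways gives
$$\begin{aligned}
&(T_k\lambda_{ji})(\lambda_{jk}b_j+\gamma_{jk}b_k)+(T_k\gamma_{ji})(\lambda_{ik}b_i+\gamma_{ik}b_k)\\
&\qquad=(T_i\lambda_{jk})(\lambda_{ji}b_j+\gamma_{ji}b_i)+(T_i\gamma_{jk})(\lambda_{ki}b_k+\gamma_{ki}b_i).
\end{aligned}$$
The coefficients of $b_j$ and $b_i$ give (8) and (9). ∎

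The vertices, edges, and squares of $X_j$ correspond to the edges, squares, and 3-cubes of $X$ having direction $j$. When the $\lambda_{ji}$ are units, (8) says that they form a multiplicative 1-cocycle $\lambda_j$ on $X_j$. Replacing $(b_e,c_e)$ by $(s_eb_e,s_e^{-1}c_e)$ changes it by a coboundary.

Choose a root vertex of $X$, a root in each component of each $X_j$ and $X_{ij}$, and a maximal spanning forest in each $X_j$. The roots of $X_j$ are edges of $X$, and the roots of $X_{ij}$ are squares of $X$.

### 3.2. The tangent space

*Proof of Theorem B(i).* A tangent vector gives a frame over $\mathbb R[\varepsilon]/(\varepsilon^2)$ that reduces to the natural frame of $\theta$. Dots denote coefficients of $\varepsilon$, and we write $\rho_{ji}=\dot\lambda_{ji}$. Normalize the frame so that $\rho_j$ vanishes on the chosen forest, and so that a fixed nonzero coordinate of $b_j$ has zero variation at each root. This determines the frame, linearly in the tangent vector.

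Record the *root data*: $\dot Y$ at the root vertex, $\dot b_j$ and $\dot c_j$ at the root edges, and $\dot\gamma_{ji}$ and $\dot\gamma_{ij}$ at the root squares. They range in a space of dimension $md+(m+d-1)\kappa_1+2\kappa_2$. We show that a tangent vector with zero root data is zero.

*Step 1: the walls.* We prove by induction on $j$ that $\rho_j$, $\dot b_j$, and all $\dot\gamma_{ji}$ vanish. At $\theta$ we have $\gamma_{ji}=0$ unless $i<j$. With the induction hypothesis, (9) and (6) therefore linearize to

$$T_k\dot\gamma_{ji}-\dot\gamma_{ji}=\gamma_{ji}\,T_i\rho_{jk}+\gamma_{ki}\,T_i\dot\gamma_{jk},\tag{10}$$

$$T_i\dot b_j-\dot b_j=\rho_{ji}b_j+\dot\gamma_{ji}b_i.\tag{11}$$

The last term of (10) vanishes unless $k>i$. So (10) and the root data determine each $\dot\gamma_{ji}$ from $\rho_j$, by descending induction on $i$. In particular $\dot\gamma_{ji}=0$ for $i>j$. If $\rho_j=0$, then all $\dot\gamma_{ji}$ vanish, and (11) gives $\dot b_j=0$.

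It remains to show that $\rho_j=0$. A coboundary that vanishes on the forest is zero. Since $\rho_j$ is a cocycle, this settles the case $H^1(H_j;\mathbb R)=0$.

In general, let $V_j$ be the space of solutions $(\rho_j,(\dot\gamma_{ji})_i)$ of (10) such that $\rho_j$ vanishes on the forest and the $\dot\gamma_{ji}$ vanish at the roots. This space depends only on $W$ and $X$. By the preceding remarks, the map
$$P:V_j\longrightarrow\{\text{1-cochains on }X_j\}/\{\text{coboundaries}\},\qquad v\longmapsto[\rho_j],$$
is injective. Now take the constant coefficient of the affine functions in (11). The left side is a coboundary. The constant coefficient of $b_j$ is $\beta_j$ plus terms independent of $\beta_j$, and the $b_i$ with $i<j$ do not involve $\beta_j$. Hence
$$(\beta_jP+P')v=0$$
for a linear map $P'$ independent of $\beta_j$. Since $P$ is injective, $\beta_jP+P'$ is injective for all but finitely many $\beta_j$. There are finitely many possibilities for $X$ and $j$. Thus $v=0$ outside a set of biases of measure zero.

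*Step 2: the pieces.* Equation (7) now gives $T_j\dot c_i-\dot c_i=\gamma_{ji}T_i\dot c_j$. The right side vanishes unless $j>i$, so descending induction on $i$ gives $\dot c_i=0$. Every $\dot\Delta_e$ is then zero. Since $X$ is connected, $\dot Y=0$. ∎

*Proof of Theorem B(ii).* Each wall and crossing now has at most one root. By (4), we can choose $\dot W$ to produce any prescribed $\dot\gamma_{ji}$ at the root squares. Since $R_A$ and $R'_A$ are lower unitriangular, we can next choose the rows of $\dot B$ in increasing order and the columns of $\dot C$ in decreasing order to produce any prescribed root values of $\dot b_j$ and $\dot c_j$. Finally, $\dot E$ gives any prescribed $\dot Y$ at the root vertex.

Natural frames have $\lambda=1$, so the resulting frame is normalized. Thus $d\nu_\theta$ attains all root data. By the proof of (i), it maps onto the tangent space, which has the stated dimension.

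Choose a maximal set of equations of $\mathcal N_\theta$ with independent differentials at $\nu(\theta)$. Locally they define a manifold that contains $\mathcal N_\theta$ and has the same tangent space. The map $\nu$ is a submersion into this manifold, and takes values in $\mathcal N_\theta$. Hence the two agree near $\nu(\theta)$, and $\theta$ is rigid. ∎

### 3.3. Disconnected crossings

For the converse, we use changes of parameter that affect only one quadrant of patterns.

**Lemma 3.3 (Shears).** *Fix neurons $i,j$ and $p,q\in\{0,1\}$, with $(p,q)=(0,1)$ if $i=j$. Put $\mathcal Q=\{A:A_i\ne p,\ A_j\ne q\}$. For networks $\eta$ near $\theta$ and small $s$, there is a smooth family $\eta_s$ with $\eta_0=\eta$ and the following properties.*

*(a) The piece $M_A$ is independent of $s$ for $A\notin\mathcal Q$. So is $b_e$ for every edge with no endpoint in $\mathcal Q$.*

*(b) At $\eta=\theta$ and $s=0$, the first nonzero entry of $\dot W$ is $\dot W_{ji}=1$.*

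*Proof.* Write the network as the linear system $h=B\hat x+Wz$, $y=E\hat x+Cz$. The pattern $A$ imposes $z=D_Ah$. Put $u=z_i-ph_i$, and substitute
$$(h-su\,e_j,\ z-qsu\,e_j)$$
for $(h,z)$ in the linear system. For small $s$, solving for $h$ and $y$ in terms of $\hat x$ and $z$ defines $\eta_s$.

The substitution fixes the subspace $z=D_Ah$ pointwise if $A_i=p$, and preserves it if $A_j=q$. So for $A\notin\mathcal Q$, it leaves $M_A$ and all $b_k(A)$ with $k\ne j$ unchanged. An edge of direction $j$ with no endpoint in $\mathcal Q$ has $A_i=p$ at its bottom vertex, so its form is unchanged too. This proves (a).

Differentiation gives $\dot W=(I-qW)e_je_i^\top(I-pW)$, which proves (b). ∎

*Proof of Theorem B(iii).* Suppose that $X_{ij}$ is disconnected. We construct a curve in $\mathcal N_\theta$ that does not come from nearby networks.

*Step 1: separating the crossing.* The hyperplanes $t_i=\frac12$ and $t_j=\frac12$ cut $X$ into four closed quarters. Let $X^\pm$ be the two closed sides of $X_i$. Since $H^1(X)=H^1(X_i)=0$, the Mayer–Vietoris sequence gives $H^1(X^\pm)=0$.

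Since $H^1(X_j)=0$, every locally constant function on $X_{ij}$ is a sum of restrictions of locally constant functions on the sets $X_j\cap X^\pm$. Since $H^1(X^\pm)=0$, each of those is a sum of restrictions of locally constant functions on quarters. Consequently, some component $K$ of some quarter contains part of $X_{ij}$, but not all of it.

*Step 2: deforming on one component.* Take the shear $\theta_s$ whose set $\mathcal Q$ corresponds to this quarter. Use the data $M_A,b_e$ of $\theta_s$ on vertices and edges that meet $K$, and those of $\theta$ elsewhere.

A cube meets the quarter in a convex set. By Lemma 3.3(a), the data on a cube are therefore entirely those of $\theta_s$ if it meets $K$, and entirely those of $\theta$ otherwise. We obtain a curve $\nu_s$ in $\mathcal N_\theta$, with frames having $\lambda=1$. By (4) and Lemma 3.3(b), its derivative has the following property.

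> (∗) Every $\dot\gamma_{kl}$ with $(k,l)$ earlier than $(j,i)$ vanishes, and $\dot\gamma_{ji}$ takes both values $0$ and $1$.

*Step 3: removing redundant weights.* Call a position $(k,l)$ *idle* if $k=l$ or $X_{kl}=\varnothing$. Each idle position admits a shear with $\mathcal Q\cap\mathcal A_\theta=\varnothing$. This is clear if $k=l$ or one of the walls is empty. Otherwise, connectedness of the walls makes $A_l$ constant on the edges of direction $k$, and $A_k$ constant on those of direction $l$. No edge leaves the quadrant where both coordinates differ from these constants. As $X$ is connected, that quadrant is empty.

These shears preserve all $M_A$ and $b_e$ on $X$. By Lemma 3.3(b), their derivatives on the idle entries form a unitriangular matrix. By the implicit function theorem, a small composite of them moves any network near $\theta$ to one whose idle entries agree with those of $W$.

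*Step 4: the contradiction.* If $\theta$ were rigid, we would have $\nu_s=\nu(\theta'_s)$ with $\theta'_s\to\theta$. Both frames have $\lambda=1$, so they differ by one constant on each wall, and these constants tend to $1$. After rescaling, the frames agree. By Step 3, we may also assume that $W'_s$ agrees with $W$ in all idle positions.

On the affine space of such matrices, the map recording every $\gamma_{kl}$ on every square is an immersion at $W$, by (4). Hence $W'_s$ is differentiable at $s=0$, and its derivative $\dot W'$ produces the variation in (∗).

Let $(k,l)$ be the first nonzero position of $\dot W'$. It is not idle. By (4), $\dot\gamma_{kl}$ is a nonzero constant and all earlier variations vanish. Then (∗) forces $(k,l)=(j,i)$, although $\dot\gamma_{ji}$ is not constant. ∎

For example, the network with $h_1=x_1$, $h_2=x_2-1$, and $h_3=x_2-|x_1|$ is not rigid, because $H_2\cap H_3$ consists of two points.

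## 4. Generators for deep networks

We first define $\delta$. For each cube of $X$ of dimension $k\in\{1,2,3\}$, stack the matrices $\Delta_e$ of the $k$ edges at its bottom vertex. At the pieces of $f_\theta$, this matrix has rank $k$, by transversality and the distinctness of adjacent pieces. Choose a $k\times k$ minor that is nonzero there, and let $\delta$ be the product of these minors.

*Proof of Theorem C.* Let $I_0$ be generated by (R1) and (R2), and write $J=J^{\mathcal A_\theta}$. In a layered network, $b_i(A)$ does not depend on $A_j$ when $\ell(i)\le\ell(j)$. So (3) gives $I_0\subseteq J$. We work in the ring
$$\mathcal R=(\mathbb C[\mathbf Y]/I_0)[\delta^{-1}].$$

*Constructing a frame.* Each $\Delta_e$ has a chosen unit entry. Let $b_e$ be the row through it, and let $c_e$ be the column through it divided by that entry. Then (R1) gives $\Delta_e=c_eb_e$. The minor chosen for a cube is a multiple of a maximal minor of the rows $b_e$ at its bottom vertex, so these rows are independent.

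On a square with $\ell(i)\le\ell(j)$, relation (R2) gives $T_jb_i=\lambda_{ij}b_i$. Consequently
$$(T_ic_j)(T_ib_j)=c_jb_j+(\lambda_{ij}T_jc_i-c_i)b_i.$$
A row in which $T_ic_j$ has a unit entry expresses $T_ib_j$ in terms of $b_j$ and $b_i$. Thus we have a frame, and $\gamma_{ji}=0$ unless $\ell(i)<\ell(j)$. By (7), every $\lambda_{ij}$ is a unit.

Each $X_j$ is simply connected, so the cocycle $\lambda_j$ is a coboundary. Rescale the frame, keeping $b_j$ fixed at its root, so that $\lambda=1$.

*Reconstructing the weights.* Regard the entries of $\hat x$ as layer $0$ and the outputs as the last layer. For a layered network, each entry of $\gamma_{ji}(A)$, $b_j(A)$, $c_i(A)$, or $M_A$ is a sum of products of weights along the paths whose interior neurons are active. It equals the weight of the direct connection plus a polynomial in the weights of connections spanning fewer layers.

Recursion on the number of layers spanned therefore gives a unique layered network $\hat\theta$ over $\mathcal R$, with all skip connections allowed, whose $\gamma_{ji}$, $b_j$, $c_i$, and $M_A$ agree with our frame at the roots.

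They then agree everywhere. Both families satisfy (6), (7), and (9) with $\lambda=1$. For $\hat\theta$, these are polynomial identities, because they hold for all real networks near $\theta$. Equation (9) reads
$$T_k\gamma_{ji}-\gamma_{ji}=\gamma_{ki}\,T_i\gamma_{jk},$$
and its right side vanishes unless $\ell(i)<\ell(k)<\ell(j)$. Induction on $\ell(j)-\ell(i)$ and connectedness of $X_{ij}$ show that the $\gamma_{ji}$ agree. Next, (6) and connectedness of the walls show that the $b_j$ agree, in increasing order of layers. Equation (7) does the same for the $c_i$, in decreasing order. All differences along edges then agree, so

$$Y_A=M_A(\hat\theta)\quad\text{in }\mathcal R,\qquad\text{for all }A\in\mathcal A_\theta.\tag{12}$$

*The remaining relations.* For each absent skip connection, write its weight in $\hat\theta$ as a polynomial divided by a power of $\delta$. These numerators are the relations (R3).

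Let $\theta'$ be a parameter of the architecture at whose pieces $\delta$ does not vanish. Our frame, evaluated there, and the natural frame of $\theta'$ both have $\lambda=1$. They therefore differ by one constant on each wall. By uniqueness in the recursion, $\hat\theta$ evaluates to a rescaling of $\theta'$, so its absent weights vanish. Such parameters $\theta'$ are Zariski dense, and hence $I\subseteq J$.

Conversely, modulo (R3), the network $\hat\theta$ belongs to the given architecture. Every $G\in J$ vanishes identically after the substitution $Y_A=M_A$. So (12) shows that $G$ is zero in $\mathcal R/I\mathcal R$, which means that $G\in I:\delta^\infty$.

Finally, $J$ is prime, being the kernel of a map into a polynomial ring, and $\delta\notin J$. Therefore $I:\delta^\infty\subseteq J$. ∎

The relations (R3) are the deep counterpart of the relation (G2) in [10], which says that the direct connection from input to output has weight zero.

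## 5. Networks satisfying the hypotheses

**Lemma 5.1.** *Suppose that $N\ge2$ and $h_i(x)=u_i\cdot x+r_i(x)$, where the $u_i$ are unit vectors and the $r_i$ are $\epsilon$-Lipschitz. If $2\epsilon^2<1-|u_i\cdot u_j|$ for all $i\neq j$, then the network is nondegenerate.*

*Proof.* Let $P$ have rows $u_i,u_j$. Its pseudoinverse $P^+$ has norm $(1-|u_i\cdot u_j|)^{-1/2}$. The map $\Phi(x)=x+P^+(r_i(x),r_j(x))^\top$ differs from the identity by a contraction, so it is a homeomorphism. We have $(h_i,h_j)^\top=P\Phi$. Complete $P$ to an invertible matrix. ∎

*Proof of Proposition D.* (a) The activation $\sigma(t)=st+(1-s)\varsigma(t)$, with $0<s<1$, is a homeomorphism of $\mathbb R$. Expanding it puts the network in the form (1) with the same preactivations. The biases change by a unitriangular linear map, so Lemma 1.1 applies.

Call a tuple of functions *extendable* if it forms part of a homeomorphism of $\mathbb R^n$. This property survives applying $\sigma^{\pm1}$ to an entry, or a surjective affine map to a subtuple. Generically $W_1$ is surjective, so the first preactivation vector $h^{(1)}$ is extendable. Generically each map $z\mapsto(z_i,W_{\ell+1}z)$ between hidden layers is surjective too, since $n_\ell>n_{\ell+1}$. Thus, if $(g,h^{(\ell)})$ is extendable, so is $(g,h_i,h^{(\ell+1)})$ for every neuron $i$ in layer $\ell$. By induction, every pair of preactivations is extendable.

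(b) The map $x\mapsto x_\ell-x$ has Lipschitz constant at most $\prod_k(1+\|V_k\|\|U_k\|)-1\le e^{0.4}-1<\frac12$. Apply Lemma 5.1.

(c) Take $L$ hidden layers of width $w$. Draw the rows $u_i$ of $U_1,\dots,U_L\in\mathbb R^{w\times n}$ independently and uniformly from the unit sphere. Draw independent standard Gaussian biases, and homogenize them with an extra input coordinate $y_0$. In the unbiased case, omit both.

For $(y,y_0)\ne0$, the symmetry $(u,\beta)\mapsto(-u,-\beta)$ gives
$$\mathbb E\big[\mathbf 1_{\{u\cdot y+\beta y_0>0\}}\,uu^\top\big]=I/(2n).$$
Half-spaces have finite VC dimension. By the uniform law of large numbers [19], with probability tending to one as $w\to\infty$,

$$\Big\|\tfrac{2n}{w}U_\ell^\top DU_\ell-I\Big\|\le C_n\sqrt{(\log w)/w}\tag{13}$$

for every $\ell$ and every mask $D$ compatible with the signs of some $U_\ell y+\beta_\ell y_0$ with $(y,y_0)\neq0$. Almost surely at most $n$ entries of such a vector vanish, so the mask may be arbitrary on them.

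For a fixed pair of rows, the probability that $1-|u_i\cdot u_j|\le w^{-0.9}$ is $O(w^{-0.45(n-1)})=o(w^{-2})$. We can therefore fix a sample that satisfies (13) and has no such pair. Set
$$W_1=U_1,\qquad W_{\ell+1}=\tfrac{2n}{w}U_{\ell+1}U_\ell^\top\quad(\ell<L),$$
with an arbitrary output layer.

Let $\mathcal G$ be the set of patterns whose masks all satisfy (13). For $A\in\mathcal G$, the linear part of $b_i(A)$ is within $\epsilon=O(\sqrt{(\log w)/w})$ of $u_i$. Every pattern compatible with the signs at a nonzero homogeneous input belongs to $\mathcal G$. This follows by induction on the layers, since (13) keeps the propagated vector nonzero when $y_0=0$.

By compactness of the unit sphere, both statements persist for nearby parameters, with $2\epsilon$ in place of $\epsilon$. Since $8\epsilon^2<w^{-0.9}$ for large $w$, Lemma 5.1 makes all these parameters nondegenerate. No pattern in $\mathcal G$ has an entirely inactive layer. Hence Lemma 1.1 gives transversality almost everywhere, and each $c_i(A)$ with $A\in\mathcal G$ is a nonzero polynomial in the weights. Adjacent pieces are therefore distinct almost everywhere.

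(d) Fix a set $S$ of at most two neurons. Let $Z_\ell\subseteq\mathbb R^{n_\ell}$ consist of the layer-$\ell$ preactivation vectors for which all neurons of $S$ in layers $\ell,\dots,L$ have zero preactivation. The set $Z_L$ is a linear subspace.

For $\ell<L$, the straight homotopy from $h$ to $\varsigma(h)$ retracts $Z_\ell$ onto its nonnegative part. This part is the preimage of $Z_{\ell+1}$ under the affine map $z\mapsto W_{\ell+1}z+\beta_{\ell+1}$, restricted to the face of the orthant on which the coordinates in $S$ vanish. By hypothesis, each $\pm e_k$ has a preimage under $W_{\ell+1}$ in that face. These preimages give a continuous section of the affine map. Its fibers are convex, so $Z_\ell\simeq Z_{\ell+1}$.

Finally, $\bigcap_{i\in S}H_i$ is the preimage of $Z_1$ under an affine surjection. It is therefore contractible.

For the numerical claim, Wendel's theorem [20] states that $k$ independent Gaussian vectors in $\mathbb R^r$ lie in a common half-space through the origin with probability $\Pr[\mathrm{Bin}(k-1,\frac12)\le r-1]$. For $k=298$ and $r=100$, Hoeffding's inequality bounds this by $e^{-16.5}$. The hypothesis of (d) thus fails with probability at most $\binom{300}{2}e^{-16.5}<0.01$. Apply Theorem B(ii). ∎

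The networks in (d) have regions on which a whole layer is inactive, so they need not be nondegenerate. For them we have proved only the local form of rigidity.

**Problem 5.2.** Does Theorem A hold whenever all walls and crossings are contractible?

**Problem 5.3.** Which equations must be added to (R1)–(R3) to generate $J^{\mathcal A_\theta}$ without saturation?
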